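\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{conjecture}{Conjecture}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{cor}[proposition]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sS}{\mathsf S}
\newcommand{\sW}{\mathsf W}

\begin{document}

\title[On the symmetric Ehrhard conjecture]{On the symmetric Ehrhard conjecture for sets of measure below $1-n^{-c}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Livshyts conjectured that round cylinders minimize the Gaussian concavity power among symmetric convex sets of a given Gaussian measure. We prove this conjecture in $\R^n$, $n\geq 2$, for all measures smaller than $1-n^{-c}$, where $c>0$ is an absolute constant. In particular, it holds for every fixed measure in all sufficiently high dimensions. In this range the Euclidean ball is the only minimizer, and we obtain an explicit remainder term. It follows that, in the same range, the radius of the ball of equal Gaussian measure is concave under Minkowski addition. This is the optimal Ehrhard-type inequality for such sets, and we determine its equality cases.
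\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, $n\geq2$. Let $\Phi$ be the standard normal distribution function and $\phi=\Phi'$. Ehrhard \cite{Ehr} proved that
\begin{equation}\label{F}
F\big(\gamma((1-\lambda)K+\lambda L)\big)\geq(1-\lambda)F(\gamma(K))+\lambda F(\gamma(L))
\end{equation}
holds with $F=\Phi^{-1}$ for all convex $K,L$ and $\lambda\in[0,1]$. Borell \cite{Bor} removed the convexity assumption, and Shenfeld and van Handel \cite{SvH} found the equality cases.

More is true for origin-symmetric convex sets. Eskenazis and Moschidis \cite{EM}, building on Kolesnikov and Livshyts \cite{KL}, showed that $F(a)=a^{1/n}$ is then admissible. They asked for a common refinement of the two inequalities with non-trivial equality cases. Livshyts \cite{Liv} proposed the optimal one, which we recall in its infinitesimal form \cite[Section 3]{Liv}.

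Below, a \emph{symmetric convex set} is closed and has non-empty interior. We call it \emph{smooth} if it is bounded and its boundary is $C^\infty$ with positive curvature. For a smooth $K$ and an even $f\in C^\infty(\mathbb S^{n-1})$, let $K_\epsilon$ have support function $h_K+\epsilon f$, and let $M(\epsilon)=\gamma(K_\epsilon)$. The \emph{concavity power} of $K$ is
$$p_s(K,\gamma)=\inf_{f:\,M'(0)\neq0}\left(1-\frac{M(0)M''(0)}{M'(0)^2}\right).$$
For a non-smooth $K$ we take the lower limit of $p_s(L,\gamma)$ over smooth $L$ with $\gamma(K\triangle L)\to0$. Let $C_k(a)=rB_2^k\times\R^{n-k}$ be the round cylinder of measure $a$.

\begin{conjecture}[Livshyts]
If $K$ is a symmetric convex set with $\gamma(K)=a$, then $p_s(K,\gamma)\geq\min_{1\leq k\leq n}p_s(C_k(a),\gamma)$, and only round cylinders give equality.
\end{conjecture}

Write $\E_K$ for the expectation under $\gamma$ conditioned on $K$, and put
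$$D(K)=n-\E_K|X|^2=\frac{d}{dr}\log\gamma(rK)\Big|_{r=1}\geq0.$$
The main theorem of \cite{Liv} is the estimate
\begin{equation}\label{liv}
p_s(K,\gamma)\geq\sup_{\E_KF=1}\big(2T^F_\gamma(K)-\mathrm{Var}_K(F)\big)+\frac1{D(K)},
\end{equation}
where $T^F_\gamma$ is the Gaussian torsional rigidity with source $F$. It is exact on round cylinders, but it does not identify the least value of $p_s$ at a given measure.

The inequality of \cite{EM} has since been extended in several directions: see Cordero-Erausquin and Rotem \cite{CR}, Aishwarya and Li \cite{AL}, Milman, Nakamura and Tsuji \cite{MNT}, and Ammari \cite{Am}. A proof of the logarithmic Brunn--Minkowski conjecture has also been presented \cite{OAI}. As far as we know, none of these results determines this least value, and we do not use them.

Let $\Psi(r)=\gamma(rB_2^n)$, let $R(K)=\Psi^{-1}(\gamma(K))$, and let $B_K=R(K)B^n_2$. With $R=R(K)$, we measure the distance from $K$ to $B_K$ by
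\begin{equation}\label{delta}
\delta(K)=1-\frac{D(K)}{D(B_K)}=\frac1{R\Psi'(R)}\int_{K\triangle B_K}\big||x|^2-R^2\big|\,d\gamma\in[0,1].
\end{equation}
It vanishes only if $K=B_K$. Our main result is the following.

\begin{thmx}\label{A}
There is an absolute constant $c>0$ such that for every $n\geq2$ and every symmetric convex set $K\subset\R^n$ with $\gamma(K)<1-n^{-c}$,
$$p_s(K,\gamma)\geq p_s(B_K,\gamma)+\frac{\delta(K)}{4D(B_K)},\qquad p_s(B_K,\gamma)=1+\frac{R(K)^2-n+1}{D(B_K)}.$$
In particular, Livshyts' conjecture holds for all $a<1-n^{-c}$, and for these $a$ the ball is the only minimizer.
\end{thmx}

The global form is as follows, with the same constant $c$.

\begin{thmx}\label{B}
Let $K,L\subset\R^n$ be symmetric convex sets of Gaussian measure smaller than $1-n^{-c}$, and let $\lambda\in(0,1)$. Then
$$R\big((1-\lambda)K+\lambda L\big)\geq(1-\lambda)R(K)+\lambda R(L).$$
Equality holds if and only if $K=L$ or both sets are Euclidean balls.
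\end{thmx}

If an increasing $F$ satisfies (\ref{F}) for centered balls, then $F\circ\Psi$ is concave. Thus, in its range, Theorem \ref{B} implies every other inequality of the form (\ref{F}). It also locates the measure above which $\gamma$ itself is concave.

\begin{cor}\label{conc}
Let $n^c>2$. Then (\ref{F}) holds with $F(a)=a$ for all symmetric convex sets of measure at least $\gamma(\sqrt{n-1}B^n_2)$. This threshold cannot be lowered.
\end{cor}

Some upper bound on the measure is needed in both theorems, because strips have a smaller concavity power than balls when $a$ is close to $1$ \cite[Section 3.3]{Liv}. We do not settle the conjecture for $a\geq1-n^{-c}$, and our $c$ is small. Theorem \ref{A} gives the optimal bound in terms of the measure. For an individual set, such as a strip, (\ref{liv}) can be larger.

Our proof does not use the $L^2$ method of \cite{Liv}. It follows Borell's idea \cite{Bor} of running the heat flow, in the parametrization familiar from Eldan's stochastic localization \cite{Eld}. We compare the evolving set with a ball rather than with a half-space. As in \cite{MNT}, different sets are given different variances. An infimal convolution, handled as in \cite{ALL}, then bounds the deficit from below by
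$$\int_0^1(8s-5)\Theta(s)\,ds,$$
where $\Theta$ is a non-decreasing function which vanishes for balls. It remains to show that $\Theta$ grows at least almost linearly. For this we apply a Poincar\'e inequality to the partial derivatives of an even function, as in \cite{CFM,EM}. The main difficulty is that the relevant measure is not log-concave. We show that its negative curvature is negligible, unless Ehrhard's inequality already holds with a large deficit.

Section 2 collects preliminaries and studies shifted balls. Section 3 proves the bound in terms of $\Theta$. Section 4 concerns near-equality in Ehrhard's inequality, and Section 5 establishes the growth of $\Theta$. The theorems are deduced in Section 6.

\section{Preliminaries, and the Gaussian measure of shifted balls}

Unless stated otherwise, $C$ denotes absolute constants which may change from line to line. We write $\|\cdot\|$ for the operator norm and $G$ for a standard Gaussian vector.

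\subsection{Some classical facts}
Besides Ehrhard's inequality, we use the Gaussian isoperimetric inequality $\gamma(A+rB^n_2)\geq\Phi(\Phi^{-1}(\gamma(A))+r)$. Since $\Psi(\sqrt n)\geq\frac12$, it gives
\begin{equation}\label{iso}
\Psi(\sqrt n+r)\geq\Phi(r),\qquad r\geq0.
\end{equation}
Let $d\mu=e^{-\mathcal V}dx$ be a probability measure, with generator $L_\mu=\Delta-\langle\nabla\mathcal V,\nabla\rangle$ and semigroup $S_r$. The following facts can be found in \cite[Chapters 3--5]{BGL}.
\begin{enumerate}
\item[(a)] If $\mathcal V-|x|^2/2$ is convex, then $\mathrm{Var}_\mu F\leq\int|\nabla F|^2d\mu$ and $\mathrm{Ent}_\mu F^2\leq2\int|\nabla F|^2d\mu$.
\item[(b)] If $\mathcal V$ is smooth and $\nabla^2\mathcal V\geq-A$, then for $F$ in the domain of $L_\mu$ we have $|\nabla S_rF|\leq e^{Ar}S_r|\nabla F|$ and $\int(L_\mu F)^2d\mu\geq\int\langle\nabla^2\mathcal V\,\nabla F,\nabla F\rangle d\mu$.
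\item[(c)] (Gross) If $\mathrm{Ent}_\mu F^2\leq\int(4|\nabla F|^2+AF^2)d\mu$ for all $F$, then $\|S_{\log3}\|_{L^2\to L^4}\leq e^A$.
\end{enumerate}

\begin{lemma}\label{der}
Let $0<\gamma(A)<1$ and $z(x)=\Phi^{-1}(\gamma(A-x))$. Then
$$|\nabla z|\leq1,\qquad\|\nabla^2z\|\leq C(1+|z|),\qquad\|\nabla^3z\|\leq C(1+|z|)^2.$$
\end{lemma}
\begin{proof}
Let $u=\Phi(z)$ and $|e|=1$. Then $\partial_e^iu=\int_{A-x}H_i(\langle y,e\rangle)d\gamma(y)$, where $H_i$ is the Hermite polynomial. Rearranging $A-x$ or its complement gives $|u_e|\leq\phi(z)$ and $|\partial^i_eu|\leq C\phi(z)(1+|z|)^{i-1}$ for $i=2,3$. Now use
$$u_{ee}=\phi(z)(z_{ee}-zz_e^2),\qquad u_{eee}=\phi(z)\big(z_{eee}-3zz_ez_{ee}+(z^2-1)z_e^3\big),$$
and polarize.
\end{proof}

\begin{lemma}\label{clt}
Consider a log-concave probability density on $\R$ proportional to $e^\omega$, where $\omega'(0)=0$, $\omega''(0)=-1$, and $|\omega'''|\leq Cn^{-1/2}$ on $[-\log n,\log n]$. Write its distribution function as $\Phi\circ T$. For large $n$ and $|r|\leq\frac15\sqrt{\log n}$,
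$$|T(r)-r|+|T'(r)-1|+|T''(r)|\leq n^{-2/5}.$$
\end{lemma}
\begin{proof}
Use Taylor's formula on $[-\log n,\log n]$ and log-concavity outside it. This shows that the distribution function is $O(n^{-1/2})$-close to $\Phi$ in $C^2([-\log n,\log n])$. On the relevant range, the first three derivatives of $\Phi^{-1}$ are $O(n^{0.08})$.
\end{proof}

\subsection{Shifted balls}
For $\beta>0$ we always write $t=1/\beta$. Define
$$U(v,\beta)=e^{-tv}\sum_{i\geq0}\frac{(tv)^i}{i!}\,\mathbb P(\chi^2_{n+2i}\leq\beta),\qquad v\in\R.$$
By the Poisson representation of the non-central $\chi^2$ distribution,
$$U(|\xi|^2/2,\beta)=\mathbb P(t\xi+\sqrt t\,G\in B_2^n).$$
We often suppress the argument $\beta$. Differentiation gives
$$m:=-U_v=t(\beta/2)^{n/2}e^{-\beta/2-tv}\mathcal J(v),\qquad\mathcal J(v)=\sum_{i\geq0}\frac{(v/2)^i}{i!\,\Gamma(n/2+i+1)},$$
and $m\leq t$ for $v\geq0$.

Let $\sqrt{2b_1}<\sqrt{2b_2}<\dots$ be the positive zeros of the Bessel function $J_{n/2}$. It is classical \cite[Chapter XV]{Wat} that $b_1>n^2/8$ and $\mathcal J(v)=\mathcal J(0)\prod_i(1+v/b_i)$. Hence, for $v>-b_1$,
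\begin{equation}\label{j}
\frac{m_v}m=j-t,\qquad j(v)=\sum_i\frac1{v+b_i},\qquad 2v(j'+j^2)+(n+2)j=1,
\end{equation}
where the last identity is Bessel's equation. The series for $\mathcal J$ gives $j(0)=\frac1{n+2}$ and $j'(0)=-\frac2{(n+2)^2(n+4)}$. Comparing the sums term by term,
\begin{equation}\label{jb}
-j'(v)\asymp n^{-3}\ \text{ on }[-n^2/16,\,Cn^2],\qquad 0<j''(v)\leq Cn^{-5}\ \text{ on }[-n^2/16,\infty).
\end{equation}

For any Borel set $A$, the function $\mathbb P(t\xi+\sqrt t\,G\in A)$ is annihilated by
$$\cA=\partial_\beta+\tfrac12\Delta+t\langle\xi,\nabla\rangle.$$
Take $A=B_2^n$. By analyticity, for all $v\in\R$,
\begin{equation}\label{Ub}
U_\beta=(n/2+2tv)\,m+v\,m_v.
\end{equation}

\begin{lemma}\label{ball}
There is $v_0=v_0(\beta)\in(-b_1,0)$ such that $m$ is a log-concave probability density on $(v_0,\infty)$. If $\beta\geq n$, then $v_0<-n^2/16$. The function $\cZ=\Phi^{-1}\circ U$ is decreasing and convex on $(v_0,\infty)$.

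Moreover, let $d_\beta=\sqrt\beta-\cZ(0)$ and $x=\sqrt{2tv}$ for $v\geq0$. Then $d_\beta\leq\sqrt n$ for $\beta\geq n$, and for all $\beta$,
\begin{equation}\label{Zb}
\sqrt\beta-x-d_\beta\leq\cZ\leq\sqrt\beta-x,\qquad\frac1{2\beta\max(x,2d_\beta)}\leq|\cZ_v|\leq\frac1{\beta x}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $v$ we have $U(v,\beta)\to1$ as $\beta\to\infty$. At $v=-b_1$ we have $m=0$ and $m_v>0$. So $U_\beta<0$ there by (\ref{Ub}), and $U(-b_1)>1>U(0)$. Define $v_0$ by $U(v_0)=1$. At $v=-n^2/16$ we have $j\leq2/n$. For $\beta\geq n$ this gives $U_\beta=m(n/2+v(j+t))>0$, and so $U(-n^2/16)<1$.

Suppose that $\cZ$ is not convex. Then for some decreasing affine function $l$, the difference $U-\Phi\circ l$ takes the signs $-,+,-$ in this order. It is positive near $v_0$. It is also positive for large $v$, because $U(v)\geq U(0)e^{-tv}$, and it tends to zero at infinity. So it has at least four critical points. At these points $\log m$ agrees with a quadratic polynomial. This contradicts $(\log m)'''=j''>0$.

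The bound on $d_\beta$ is (\ref{iso}). As a function of $x$, we have $\cZ=\Phi^{-1}(\gamma(\sqrt\beta B_2^n-xe_1))$. This function is $1$-Lipschitz and concave, and comparison with a half-space gives $\cZ\leq\sqrt\beta-x$. Its slope is therefore at most $(d_\beta-x)/x\leq-\frac12$ when $x\geq2d_\beta$. Since $dv/dx=\beta x$ and $|\cZ_v|$ is non-increasing, (\ref{Zb}) follows.
\end{proof}

\section{Comparison with the ball along the heat flow}

The results of this section hold for every $n\geq 2$ and every value of the measure.

\subsection{The function $\Theta$}
Let $K$ be smooth and $R=R(K)$. For $\tau\geq0$ put
$$\beta=R^2+\tau,\qquad t=\frac1\beta,\qquad s=\frac\tau\beta\in[0,1),\qquad\sigma^2=\frac{\tau\beta}{R^2}.$$
Note that $ds/d\tau=R^2t^2=s/\sigma^2$.

Let $P_\tau$ be the law of $\sigma G$. It is the law at time $\tau$ of the diffusion associated with $\cA$ and started at the origin. Consequently,
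\begin{equation}\label{dyn}
\cA F\geq H\quad\Longrightarrow\quad\int F\,dP_\tau-F(0,0)\geq\int_0^\tau\!\!\int H\,dP_{\tau'}\,d\tau',
\end{equation}
with equality if $\cA F=H$. Here $F$ is locally Lipschitz and $\cA F$ is a distribution. By a spatial cut-off, it suffices that $F$ and the negative part of $H$ grow polynomially in $\xi$, locally uniformly in $\tau$. This will always be the case below.

Define $u$ and $v$ by
$$u(\xi,\tau)=\mathbb P(t\xi+\sqrt t\,G\in K/R)=U(v(\xi,\tau),\beta).$$
For the ball $B_K$ these functions are $v_B=|\xi|^2/2$ and $u_B=U(v_B)$. Both $u$ and $u_B$ have $P_\tau$-integral $\gamma(K)$. Put
$$w=v-v_B,\qquad E=\tfrac12|\nabla v|^2-v,\qquad q=v-\langle\xi,\nabla v\rangle+\tfrac12|\nabla v|^2=w+\tfrac12|\nabla w|^2.$$
By (\ref{j}) and (\ref{Ub}), any function $v$ satisfies
\begin{equation}\label{N}
\cA\,U(v)=-m(v)\mathcal N(v),\qquad\mathcal N(v)=v_\tau+\tfrac12\Delta v-\tfrac n2+j(v)E-tq.
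\end{equation}
In particular, our $v$ solves $\mathcal N(v)=0$.

\begin{lemma}\label{v}
The function $v$ is smooth and non-negative, it is even and convex in $\xi$, and $v(0,0)=0$. Moreover, $|\nabla v|^2\leq8v+16\beta d_\beta^2$.
\end{lemma}
\begin{proof}
The function $\cZ(v)=\Phi^{-1}(u)$ is concave in $\xi$ by Ehrhard's inequality, and it is $\sqrt t$-Lipschitz. Lemma \ref{ball} now gives the convexity and the gradient bound.

For $r\geq1$ we have $\gamma(rK)=r^n\int_Ke^{-(r^2-1)|x|^2/2}d\gamma\leq\gamma(rB_K)$, since the integrand is radially non-increasing. With $r=\sqrt\beta/R$ this gives $u(\xi,\tau)\leq u(0,\tau)\leq U(0)$. Hence $v\geq0$.
\end{proof}

Let $d\nu_\tau=m(v)\,dP_\tau$, and define
$$\Theta(s)=\int q\,d\nu_\tau,\qquad b(\xi,\tau)=\int_{v_B}^v(r-v_B)\,m(r)\,dr\geq0.$$

\begin{lemma}\label{theta}
The function $\Theta$ is locally absolutely continuous and non-decreasing on $[0,1)$, and $\Theta(0)=0$. Furthermore,
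\begin{gather}
s\Theta'(s)\geq\frac{\sigma^2}2\int\|\nabla^2w\|_{HS}^2\,d\nu_\tau,\qquad\int b\,dP_\tau\leq\sigma^2\Theta(s),\label{t1}\\
\int w\,d\nu_\tau=\int\!\!\int_{v_B}^v(r-v_B)\,m_v(r)\,dr\,dP_\tau,\label{t2}\\
\int_0^1\Theta(s)\,ds\geq\tfrac12R\,\Psi'(R)\,\delta(K).\label{t3}
\end{gather}
\end{lemma}
\begin{proof}
Linearizing (\ref{N}) at our solution gives $\cA(m(v)F)=m(v)\mathcal LF$, where
$$\mathcal LF=F_\tau+\tfrac12\Delta F+\langle j\nabla v-t\nabla w,\nabla F\rangle+(j'E-j-t)F.$$
The equation for $v$ reads $w_\tau+\frac12\Delta w+jE-tq=0$. Use this equation, its gradient, and the identity $E=\langle\nabla v,\nabla w\rangle-q$. We obtain
\begin{align*}
\mathcal Lw&=\tfrac12(j-t)|\nabla w|^2+j'Ew,\\
\mathcal L\big(\tfrac12|\nabla w|^2\big)&=\tfrac12\|\nabla^2w\|^2_{HS}+\tfrac12(t-j)|\nabla w|^2+j'E\big(\tfrac12|\nabla w|^2-\langle\nabla v,\nabla w\rangle\big).
\end{align*}
Thus $\mathcal Lq=\frac12\|\nabla^2w\|_{HS}^2-j'E^2\geq0$. Also $q(0,0)=0$. By (\ref{dyn}), $\Theta$ is the primitive in $\tau$ of $\int\mathcal Lq\,d\nu_\tau$, and we always use this version of its derivative. This proves the first assertions and the first inequality in (\ref{t1}).

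The inner integral in (\ref{t2}) equals $w\,m(v)+u-u_B$, which proves (\ref{t2}).

Next, define $\Gamma$ by $\Gamma(U(v,\beta),\beta)=\int_0^vr\,m(r)dr$. Then $\Gamma_{uu}=1/m$ and $\Gamma_\beta=\int_0^vU_\beta\,dr$. Moreover, $b=\Gamma(u)-\Gamma(u_B)+v_B(u-u_B)$. Hence
\begin{align*}
\cA b&=\int_{v_B}^vU_\beta\,dr+\tfrac12m(v)|\nabla v|^2-m(v_B)v_B\\
&\qquad+(\tfrac n2+2tv_B)(u-u_B)+\langle\xi,\nabla u-\nabla u_B\rangle\\
&=2tb+u-u_B+m(v)q,
\end{align*}
where we used (\ref{Ub}) and integrated by parts. Applying (\ref{dyn}) to $t^2b$ gives
$$R^2t^2\int b\,dP_\tau=\int_0^s\Theta\leq s\,\Theta(s).$$
This is the second inequality in (\ref{t1}).

Finally, put $\xi=\sigma x$ and let $\tau\to\infty$. Then $R^2t^2v_B\to|x|^2/2$, and $|u-u_B|\to1_{K\triangle B_K}(x)$ almost everywhere. Note that $|u-u_B|$ is the mass of $m(r)dr$ between $v_B$ and $v$. By (\ref{Zb}), the law of $R^2t^2r$ under $m(r)dr$ concentrates at $R^2/2$. Therefore $\liminf R^2t^2b\geq\frac12\big||x|^2-R^2\big|$ almost everywhere on $K\triangle B_K$. Fatou's lemma and (\ref{delta}) give (\ref{t3}).
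\end{proof}

\subsection{The key estimate}
Fix an even $f\in C^\infty(\mathbb S^{n-1})$. Let $R'$ and $R''$ be the derivatives of $R(K_\epsilon)$ at $\epsilon=0$.

\begin{proposition}\label{key}
The function $\Theta$ is integrable, and
$$-\tfrac12\Psi'(R)\,R''\geq\Big(\frac{R'}R\Big)^2\int_0^1(8s-5)\,\Theta(s)\,ds.$$
\end{proposition}
\begin{proof}
Let $\epsilon$ be small and $K_\pm=K_{\pm\epsilon}$, so that $K=\frac12(K_++K_-)$. Let $R_\pm,\beta_\pm,t_\pm,u_\pm,v_\pm,q_\pm$ be the objects attached to $K_\pm$, at a common time $\tau$. Write $R_\pm=\bar R(1\pm\alpha)$. In this proof $\beta,t,s,\sigma,P_\tau,\cA,\mathcal N$ are formed with $\bar R$ in place of $R$, and constants may depend on $n,K,f$.

\textbf{Step 1: an infimal convolution.} Put
$$\lambda_\pm=\frac{R_\pm t_\pm}{R_+t_++R_-t_-},\qquad\hat t=\lambda_+t_++\lambda_-t_-.$$
Then $\partial_\tau\lambda_\pm=\lambda_\pm(\hat t-t_\pm)$. Define
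$$\bar v(\xi,\tau)=\min_{y\in\R^n}\sum_\pm\lambda_\pm v_\pm(\xi_\pm,\tau),\qquad\xi_\pm=\xi\pm\lambda_\mp y,$$
and let $\bar q=\bar v-\langle\xi,\nabla\bar v\rangle+\frac12|\nabla\bar v|^2$. Note that $\sum\lambda_\pm\xi_\pm=\xi$, that $\bar v\geq0$, and that $\bar v(0,0)=0$.

Compare $K_\pm$ with a supporting half-space and use (\ref{Zb}). For every unit vector $\theta$, this gives
\begin{equation}\label{coer}
\sqrt{2v_\pm(\xi,\tau)}\geq\langle\xi,\theta\rangle+\beta_\pm\big(1-h_{K_\pm}(\theta)/R_\pm\big)-C\sqrt{\beta_\pm}.
\end{equation}
So the minimum is attained at a locally bounded $y$, and $\bar v$ is locally semiconcave in $(\xi,\tau)$.

Take a point where $\bar v$ is twice differentiable, and freeze a minimizing $y$. The resulting smooth function touches $\bar v$ from above. Hence $p:=\nabla\bar v=\nabla v_\pm(\xi_\pm)$, and
$$\Delta\bar v\leq\sum\lambda_\pm\Delta v_\pm,\qquad\partial_\tau\bar v=\sum\lambda_\pm\partial_\tau v_\pm+\sum(\partial_\tau\lambda_\pm)q_\pm,\qquad\bar q=\sum\lambda_\pm q_\pm.$$
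By (\ref{j}), the function
$$r\mapsto j(r)\Big(\frac{|p|^2}2-r\Big)=\sum_i\Big(\frac{|p|^2/2+b_i}{r+b_i}-1\Big)$$
is convex. Averaging the equations for $v_\pm$, we therefore get $\mathcal N(\bar v)\leq(\hat t-t)\bar q$ almost everywhere. Since $U(\bar v)$ is locally semiconvex, (\ref{N}) yields, in the sense of distributions,
\begin{equation}\label{sub}
\cA\,U(\bar v)\geq(t-\hat t)\,m(\bar v)\,\bar q.
\end{equation}

\textbf{Step 2: the error term.} Let $\bar\Theta(s)=\int m(\bar v)\bar q\,dP_\tau$. Since $u_\pm(0,\tau)\geq\gamma(K_\pm)$, (\ref{Zb}) gives $v_\pm(0,\tau)\leq C\beta^2$. By Lemma \ref{v}, it follows that $\bar v+|\nabla\bar v|^2\leq C(\beta^2+|\xi|^2)$.

We also have $\sup_{v\geq0}m\leq C\beta^{-3/2}$. For $\beta\leq2n+4$ this follows from $m\leq t$. For larger $\beta$, the last identity in (\ref{j}) shows that $j\geq t$ on $[0,\beta^2/8]$, so that $m$ increases there. Beyond this interval, $m\leq|\cZ_v|\leq2\beta^{-3/2}$. Altogether,
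\begin{equation}\label{dom}
|\bar\Theta(s)|\leq C\sqrt\beta\leq C(1-s)^{-1/2}.
\end{equation}
Since $t_\pm=t/\big(1+(1-s)(\alpha^2\pm2\alpha)\big)$, expanding in $\alpha$ gives, uniformly in $s$,
$$t-\hat t=\alpha^2\,t(1-s)\big(8s-5+O(\alpha)\big).$$
Recall also that $ds=t(1-s)\,d\tau$.

\textbf{Step 3: passing to the limit.} Let $x\notin K$, and choose $\theta$ with $\langle x,\theta\rangle>h_K(\theta)$. As $\tau\to\infty$, we have $\lambda_\pm\to R_\pm/(2\bar R)$ and $\sigma/\beta\to1/\bar R$. By (\ref{coer}) and the concavity of the square root,
$$\liminf_{\tau\to\infty}\frac{\sqrt{2\bar v(\sigma x,\tau)}}\beta\geq1+\frac{\langle x,\theta\rangle-h_K(\theta)}{\bar R}>1.$$
So $U(\bar v(\sigma x,\tau))\to0$ by (\ref{Zb}). Hence $\limsup\int U(\bar v)dP_\tau\leq\gamma(K)$. At $(\xi,\tau)=(0,0)$ we have $U(\bar v)=\Psi(\bar R)$. Now (\ref{dyn}) and (\ref{sub}) give
$$\Psi(R)-\Psi(\bar R)\geq\alpha^2\int_0^1\big(8s-5+O(\alpha)\big)\bar\Theta(s)\,ds.$$

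Let $\epsilon\to0$. Then $v_\pm\to v$ locally uniformly. Since $v$ is convex and the minimizers stay bounded, $\bar v\to v$ as well. The gradients converge because $\bar v$ is convex in $\xi$. Thus $\bar\Theta\to\Theta$, with the domination (\ref{dom}). Finally, $\bar R=R+\frac12R''\epsilon^2+o(\epsilon^2)$ and $\alpha=\epsilon R'/R+o(\epsilon)$. Dividing by $\epsilon^2$ finishes the proof.
\end{proof}

\section{On near-equality in Ehrhard's inequality}

For $K$ and $f$ as above, let
$$z(x,s,\epsilon)=\Phi^{-1}\big(\mathbb P(x+\sqrt{1-s}\,G\in K_\epsilon)\big),\qquad z_0=\Phi^{-1}(\gamma(K)).$$
By Ehrhard's inequality, $z$ is concave in $(x,\epsilon)$. The symbol $\nabla$ refers to $x$ only. Exact equality was propagated along the heat flow in \cite{SvH}, and we need a quantitative statement of this kind.

\begin{proposition}\label{flat}
Let $0<\kappa\leq1$. Suppose that $z_\epsilon\neq0$ and $-z_{\epsilon\epsilon}\leq\kappa z_\epsilon^2$ at $(0,0,0)$. Then for every $s_0\in[0,0.9]$,
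$$\E\Big[\big(\|\nabla^2z\|^2\phi(z)\big)(\sqrt{s_0}\,G,s_0,0)\Big]\leq C(1+|z_0|)^C\phi(z_0)\,\kappa^{1/5}.$$
\end{proposition}
\begin{proof}
Rescale $f$ so that $z_\epsilon(0,0,0)=1$. Write $p=\nabla z$, and let $\Lambda$ denote quantities of the form $C(1+|z_0|)^C$. We work on $0\leq s\leq0.95$, where the bounds of Lemma \ref{der} hold up to absolute constants. The heat equation gives
\begin{equation}\label{z}
z_s+\tfrac12\Delta z=\tfrac12z|p|^2.
\end{equation}

\textbf{Step 1: a moving direction.} Evaluate all functions at $(x_s,s,0)$, where $x_s$ is a Brownian motion started at the origin. Let $I_s=\exp(\frac12\int_0^s|p|^2)\in[1,C]$. By (\ref{z}), $I_s\phi(z)/\phi(z_0)$ is a bounded martingale. It defines a probability measure $Q$, under which $dx_s=dW_s-zp\,ds$ for a Brownian motion $W$. It suffices to prove that $\E_Q\|\nabla^2z\|^2\leq\Lambda\kappa^{1/5}$ at time $s_0$.

All drifts below are taken under $Q$. Since $dz=\langle p,dW\rangle-\frac12z|p|^2ds$, every fixed moment of $z$ is at most $\Lambda$.

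For a vector $X$, let $\zeta=(X,1)$ be the corresponding direction in the variables $(x,\epsilon)$. Put $\pi=\nabla z_\zeta$ and $H=\nabla^2z_\zeta$, where $X$ is held fixed when differentiating. We let $X$ evolve by the linear equation
$$\dot X=-z_\zeta\,p+\tfrac12(1-z)\,\pi,\qquad X_0=0.$$

We check that the local martingales below are true martingales. Since $K$ is bounded, $z$ is bounded above and each of its derivatives is $O(e^{C'|x|})$, with $C'$ depending on $K$ and $f$. The matrix $-p\otimes p+\frac12(1-z)\nabla^2z$ of the equation for $X$ is bounded above. Hence $|X|=O(e^{C'\sup|x_s|})$, and all our processes have finite moments of every order.

Differentiating (\ref{z}) and applying It\^o's formula, we find the following drifts:
\begin{align*}
z_\zeta:&\quad-\tfrac12|p|^2z_\zeta+\tfrac12(1-z)\langle p,\pi\rangle,\\
z_{\zeta\zeta}:&\quad\tfrac12|p|^2z_{\zeta\zeta}+|\pi|^2,\\
\pi:&\quad\tfrac12|p|^2\pi+\langle p,\pi\rangle p+\tfrac12(1+z)\nabla^2z\,\pi.
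\end{align*}
For a unit vector $e$, the drift of $z_{ee\zeta}=\langle He,e\rangle$ is
\begin{equation}\label{drift}
z_\zeta|\nabla^2z\,e|^2+O\big((1+|z|)^3(|\pi|+\|H\|)\big).
\end{equation}
Indeed, apply $\partial_{ee\zeta}$ to $\frac12z|p|^2$. The term $z\langle p,\nabla z_{ee\zeta}\rangle$ is cancelled by the drift of $x_s$. The term $z_\zeta\langle p,\nabla z_{ee}\rangle$ is cancelled by the first part of $\dot X$. Apart from $z_\zeta|\nabla z_e|^2$, every other term contains $\pi$ or $H$ as a factor, and Lemma \ref{der} bounds the remaining factors.

\textbf{Step 2: energy estimates.} We have $z_{\zeta\zeta}\leq0$ at all times, and $|z_{\zeta\zeta}|\leq\kappa$ initially. Gronwall's inequality gives
$$\sup_s\E_Q|z_{\zeta\zeta}|+\E_Q\int|\pi|^2ds\leq C\kappa.$$
Next, $d(I_sz_\zeta)=I_s\langle\pi,dW+\frac12(1-z)p\,ds\rangle$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{al}
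\sup_s\E_Q\big[(1+z^2)\,|z_\zeta-I_s^{-1}|\big]\leq\Lambda\sqrt\kappa.
\end{equation}
The martingale part of $\pi$ is $H\,dW$. So the drift of $|\pi|^2/(1+z^2)$ is at least $\frac12\|H\|_{HS}^2/(1+z^2)-C|\pi|^2$. By concavity, $|\pi|^2\leq\|\nabla^2z\|\,|z_{\zeta\zeta}|$, and hence $|\pi|^2/(1+z^2)\leq C|z_{\zeta\zeta}|$. Therefore
$$\E_Q\int\frac{\|H\|^2_{HS}}{1+z^2}\,ds\leq C\kappa.$$

\textbf{Step 3: conclusion.} At time $s_0$, choose measurably a unit vector $e$ with $|z_{ee}|=\|\nabla^2z\|$. Let $h=\kappa^{1/5}/20$, and consider the probability density $\vartheta(s)=6h^{-3}(s-s_0)(s_0+h-s)$ on $[s_0,s_0+h]$.

The process $\vartheta z_{ee\zeta}$ vanishes at both endpoints, so its total expected drift is zero. By (\ref{drift}), Step 2 and the Cauchy--Schwarz inequality,
$$\E_Q\int\vartheta\,z_\zeta|\nabla^2z\,e|^2\,ds\leq\Lambda\sqrt\kappa\,h^{-3/2}.$$
By (\ref{al}) and Lemma \ref{der}, we may replace $z_\zeta$ here by $I_s^{-1}\geq1/C$.

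The drift and the diffusion coefficient of $z_{ee}$ are at most $C(1+|z|)^3$. Thus $\E_Q|z_{ee}(s)-z_{ee}(s_0)|^2\leq\Lambda h$ on our interval. At time $s_0$ we conclude that
$$\E_Q\|\nabla^2z\|^2\leq\Lambda\big(h+\sqrt\kappa\,h^{-3/2}\big)\leq\Lambda\kappa^{1/5}.\qedhere$$
\end{proof}

\section{The growth of $\Theta$}

We return to the notation of Section 3.1.

\begin{lemma}\label{easy}
If $\beta\leq n+2$, then $s\Theta'(s)\geq\Theta(s)$.
\end{lemma}
\begin{proof}
On $[0,\infty)$ we have $j\leq j(0)\leq t$, so $m$ is non-increasing there. By (\ref{t2}), $\int w\,d\nu_\tau\leq0$. Since $v$ is convex, $m(v)$ is log-concave in $\xi$. The partial derivatives of $w$ are odd, so fact (a) gives
$$\int|\nabla w|^2d\nu_\tau\leq\sigma^2\int\|\nabla^2w\|^2_{HS}\,d\nu_\tau.$$
Now use (\ref{t1}).
\end{proof}

For larger $\beta$ both steps of this argument fail. We show that they nearly hold in high dimensions.

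\begin{proposition}\label{grow}
For every $\eta\in(0,\frac14)$ there are $c\in(0,\frac1{72})$ and $n_0$ with the following property. Let $n\geq n_0$, and let $K$ be smooth with $\gamma(K)<1-n^{-c}$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $z_0\leq-\frac16\sqrt{\log n}$;
\item[(ii)] for some $f$, the hypothesis of Proposition \ref{flat} holds with $\kappa=n^{-1/3}$.
\end{enumerate}
Then $s\Theta'(s)\geq(1-2\eta)\Theta(s)$ for $s\in[0.1,0.9]$.
\end{proposition}

The rest of this section proves the proposition. Constants $C$ may depend on $\eta$, but not on $c$. The symbol $o(1)$ refers to $n\to\infty$ with $c$ and $\eta$ fixed, uniformly in $K$ and $s$.

\subsection{Normalization}
Fix $s\in[0.1,0.9]$. By Lemma \ref{easy} we may assume that $\beta>n+2$. Let $Z=\sqrt{2c\log n}$. By (\ref{iso}), $R\leq\sqrt n+Z$. Therefore $R^2\asymp\beta\asymp\sigma^2\asymp n$.

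Let $v_*>0$ be the mode of $m$, so that $j(v_*)=t$. Since $|j'|\leq Cn^{-3}$ on $[0,\infty)$, (\ref{j}) gives $2v_*=\beta(\beta-n)+O(n)$. Hence
\begin{equation}\label{mode}
2v_*-n\sigma^2=\beta^2(1-n/R^2)+O(n)\leq CZn^{3/2}.
\end{equation}
Put $\ell=|j'(v_*)|^{-1/2}\asymp n^{3/2}$, and
$$g(r)=e^{\omega(r)}=\frac{m(v_*-\ell r)}{m(v_*)}.$$
By (\ref{jb}) and Lemma \ref{ball}, $\omega$ satisfies the hypotheses of Lemma \ref{clt}. In addition, $\omega(0)=0$, $\omega'''<0$, and
\begin{equation}\label{om}
r\leq-\omega'(r)\leq Cr\qquad\text{for }0\leq r\leq v_*/\ell+\log n.
\end{equation}
From $\omega'''<0$ we get $g(r)\leq g(-r)$ for $r\geq0$. Thus $U(v_*)\geq\frac12$.

We pass to the variable $x=\xi/\sigma$, whose law under $P_\tau$ is $\gamma$. Set
$$Y=\frac{v_*-v}\ell,\qquad Y_B=\frac{v_*-v_B}\ell,\qquad W=Y_B-Y=\frac w\ell.$$
The functions $Y$ and $Y_B$ are even and concave, so they are non-increasing along rays. Both are at most $v_*/\ell\leq C\sqrt n$. By Lemma \ref{v} and a direct computation,
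\begin{equation}\label{lip}
|\nabla Y|\leq C\ \text{ on }\{Y\geq0\},\qquad|\nabla Y_B|^2\leq C\big(1+(Y_B)_-\big).
\end{equation}
By (\ref{mode}), we can fix $k=CZ$ so that
\begin{equation}\label{inner}
Y_B(x)\geq k\quad\Longrightarrow\quad|x|^2\leq n-Z\sqrt n.
\end{equation}

Let $\mathsf b=\int_Y^{Y_B}(Y_B-r)g(r)\,dr\geq0$, and define
\begin{gather*}
\sB=\int\mathsf b\,d\gamma,\qquad\sG=\int|\nabla W|^2g(Y)\,d\gamma,\qquad\sH=\int\|\nabla^2W\|^2_{HS}\,g(Y)\,d\gamma,\\
\sW=\frac{\sigma^2}\ell\int\!\!\int_Y^{Y_B}(Y_B-r)(-\omega'(r))\,g(r)\,dr\,d\gamma,\qquad\sS=\sB+\sG+\sH.
\end{gather*}
With $N=\ell^2m(v_*)/\sigma^2$, Lemma \ref{theta} becomes
\begin{equation}\label{norm}
\Theta=N\big(\sW+\tfrac12\sG\big),\qquad s\Theta'\geq\tfrac12N\sH,\qquad\sB\leq\sW+\tfrac12\sG.
\end{equation}
We may assume that $\sH<\infty$.

\subsection{The high levels of $Y$}

\begin{lemma}\label{tail}
We have $\int_{\{Y\geq3k\}}|\nabla W|^2g(Y)\,d\gamma\leq o(1)\sS$ and $\sW\leq o(1)\sS$.
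\end{lemma}
\begin{proof}
Let $\mathsf b'$ be the part of the integral $\mathsf b$ over $r\geq3k$. By (\ref{om}), $-\sigma^2\omega'(r)/\ell\leq Cr_+/\sqrt n\leq C$ on the range of integration. Hence
$$\sW\leq Ckn^{-1/2}\sB+C\int\mathsf b'd\gamma.$$
For the second claim it therefore suffices to bound $\int\mathsf b'd\gamma$. We treat two regions separately.

\textbf{The region $Y_B\leq2k$.} Only points with $Y\geq3k$ contribute. At such a point, (\ref{om}) and (\ref{lip}) give
$$|\nabla W|^2g(Y)+\mathsf b'\leq C\big(1+(Y_B)_-\big)g(3k).$$
On the other hand, integrating over $r\in[2k+1,2k+2]$ gives $\mathsf b\geq(1+(Y_B)_-)g(2k+2)$. Since $g(3k)/g(2k+2)=o(1)$, this region contributes $o(1)\sB$.

\textbf{The region $Y_B\geq2k$.} Let $\partial$ be the radial derivative. If $F\geq0$ is Lipschitz and supported in $\{Y_B\geq k\}$, then (\ref{inner}) gives the Hardy-type inequality
\begin{equation}\label{hardy}
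Z\int F\,d\gamma\leq\int\frac{n-|x|^2}{\sqrt n}F\,d\gamma=-\int\frac{\langle x,\nabla F\rangle}{\sqrt n}\,d\gamma\leq\int(\partial F)_-\,d\gamma.
\end{equation}
Let $\chi=\min(1,(Y_B/k-1)_+)$, so that $|\nabla\chi|\leq C/k$.

First take $F=\chi\min(1,Y_+)\,g(Y)|\nabla W|^2$. The factor $g(Y)$ is non-decreasing along rays on $\{Y\geq0\}$. Using (\ref{lip}), we get $\int(\partial F)_-d\gamma\leq C(\sG+\sH)$. Since $Z\to\infty$, this completes the proof of the first claim.

Next, on $\{Y_B\geq k\}$ put $\hat W=Y_B-Y_+$ and
$$\hat{\mathsf b}=\int_0^{\hat W}r\,g(Y_B-r)\,dr,\qquad\Xi=\hat{\mathsf b}+\hat W^2g(Y_+).$$
Then $\mathsf b'\leq\hat{\mathsf b}\leq\mathsf b$. Since $g$ decreases on $[0,\infty)$, while $Y_B$ and $Y_+$ are non-increasing along rays,
$$(\partial\Xi)_-\leq3|\hat W|\,|\partial\hat W|\,g(Y_+)\leq C\,\Xi+C|\nabla W|^2g(Y).$$
For the last inequality, note that $\hat W=W$ where $Y>0$. Where $Y\leq0$, we have $\hat W=Y_B\geq1$ and $|\partial\hat W|\leq C$ almost everywhere.

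We claim that $\Xi\leq Ck^2\hat{\mathsf b}$ where $k\leq Y_B\leq2k$. If $\hat W\leq0$, then $\hat W^2g(Y_+)\leq2\hat{\mathsf b}$ by the monotonicity of $g$. If $\hat W>0$, then $g\geq g(Y_+)/C$ on $[Y_+,Y_++\hat W/k^2]$ by (\ref{om}). This gives $\hat{\mathsf b}\geq\hat W^2g(Y_+)/(Ck^2)$, and proves the claim.

Consequently $|\nabla\chi|^2\Xi\leq C\mathsf b$. Applying (\ref{hardy}) to $F=\chi^2\Xi$ gives
$$Z\int\chi^2\Xi\,d\gamma\leq C\int\chi^2\Xi\,d\gamma+C(\sG+\sB).$$
Hence $\int_{\{Y_B\geq2k\}}\mathsf b'd\gamma\leq o(1)\sS$.
\end{proof}

\subsection{A Poincar\'e inequality}
We flatten the weight slowly above the level $3k+1$. Choose a smooth $\tilde\omega$ which equals $\omega$ on $(-\infty,3k+1]$, is constant on $[k_1,\infty)$ for some $k_1=Ck$, and satisfies
$$-Ck\leq\tilde\omega'\leq0\ \text{ on }[0,\infty),\qquad\tilde\omega''(Y)|\nabla Y|^2\leq\eta.$$
This is possible by (\ref{om}) and (\ref{lip}). Let $\mu$ be the probability measure proportional to $e^{\tilde\omega(Y)}\gamma$.

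\begin{lemma}\label{gap}
If $c$ is small enough, the spectral gap of $\mu$ is at least $1-\eta-o(1)$.
\end{lemma}
\begin{proof}
In this proof $\Lambda$ denotes quantities of the form $e^{Ck^2}\leq n^{Cc}$. We take $c$ so small that $k_1\leq\frac15\sqrt{\log n}$.

\textbf{Step 1: curvature.} The Hessian of the potential of $\mu$ is
$$\mathrm{Id}-\tilde\omega'(Y)\nabla^2Y-\tilde\omega''(Y)\nabla Y\otimes\nabla Y\geq(1-\eta-V)\,\mathrm{Id},$$
where $V=Ck\|\nabla^2Y\|1_{\{0\leq Y\leq k_1\}}$. On $\{Y\leq0\}$ we used that $\omega'\geq0$ and that $Y$ is concave.

Let $z(x)=\Phi^{-1}(u(\sigma x,\tau))$. In the notation of Section 4 this is $z(\sqrt s\,x,s,0)$. In the notation of Lemma \ref{clt} it is $T(Y)$. So on $\{0\leq Y\leq k_1\}$ we have
\begin{equation}\label{YZ}
|z|\leq Ck,\qquad\|\nabla^2Y\|\leq2\|\nabla^2z\|+Cn^{-2/5}.
\end{equation}
In particular, $V\leq Ck^2$ by Lemma \ref{der}.

\textbf{Step 2: $V$ is small in mean.} Let $a=\gamma(K)$. As $m$ is log-concave, $m/U$ is non-decreasing. Hence $g(\min(Y,0))\geq u$. It follows that $\int e^{\tilde\omega(Y)}d\gamma\geq a/\Lambda$, and so $\mu\leq\Lambda a^{-1}\gamma$. We claim that for large $n$,
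\begin{equation}\label{V}
\int V^2d\mu\leq\Lambda\,n^{-1/720}.
\end{equation}

Assume (i), so that $a\leq n^{-1/72}$. Since $U(v_*)\geq\frac12$, the function $V$ is supported in $\{z\geq0\}$. If this set is not null, write its Gaussian measure as $\Phi(-y)$. Then $\Phi(-y)\leq2a$, so $y$ is large. The Lipschitz constant of $z$ is at most $\sqrt{s/(1-s)}\leq3$. Enlarging $\{z\geq0\}$ by $y/10$ and using isoperimetry,
$$a=\int\Phi(z)\,d\gamma\geq\Phi(-0.3y)\,\Phi(-0.9y)=e^{-(0.9+o(1))y^2/2}.$$
Thus $\Phi(-y)\leq a^{1.1}$, and $\mu(z\geq0)\leq\Lambda a^{0.1}$. This gives (\ref{V}).

If (i) fails, then (ii) holds and $|z_0|\leq\frac16\sqrt{\log n}$. On the support of $V$ we have $\phi(z)\geq1/\Lambda$. Also $\phi(z_0)/a\leq C(1+|z_0|)$. So (\ref{YZ}) and Proposition \ref{flat} give $\int V^2d\mu\leq\Lambda(\log n)^Cn^{-1/15}$. Again (\ref{V}) follows.

\textbf{Step 3: the first eigenfunction.} Let $\mu_0$ be the probability measure proportional to $g(\min(Y,0))\gamma$. Fact (a) applies to it. We have $\mu=e^\psi\mu_0$, where $|\psi|\leq Ck^2$ and $|\nabla\psi|\leq Ck$. Applying (a) to $Fe^{\psi/2}$ gives
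$$\mathrm{Ent}_\mu F^2\leq\int\big(4|\nabla F|^2+Ck^2F^2\big)\,d\mu.$$
Together with Rellich's theorem, this shows that $W^{1,2}(\mu)$ embeds compactly in $L^2(\mu)$. So the spectral gap $\lambda_1$ has an eigenfunction $F$, which we normalize by $\|\nabla F\|_{L^2(\mu)}=1$. We may assume that $\lambda_1\leq1$.

By (b) and Step 1, $|\nabla F|\leq\Lambda\,S_{\log3}|\nabla F|$. By (c), $\|\nabla F\|_{L^4(\mu)}\leq\Lambda$. The second part of (b) now gives
$$\lambda_1=\int(L_\mu F)^2d\mu\geq1-\eta-\int V|\nabla F|^2d\mu\geq1-\eta-\Lambda\,n^{-1/1440}.$$
For small $c$ the last term is $o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{grow}]
Let $\chi_1=\min(1,(3k+1-Y)_+)$. The functions $\chi_1\partial_iW$ are odd, so they have mean zero under the even measure $\mu$. On their support, $e^{\tilde\omega(Y)}=g(Y)$. Moreover, $|\nabla\chi_1|\leq C1_{\{Y\geq3k\}}$. Apply Lemma \ref{gap} to these functions, sum over $i$, and bound the error terms by Lemma \ref{tail}. This gives
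$$(1-\eta)\sG\leq\sH+o(1)\sS.$$
We also have $\sW\leq o(1)\sS$ and $\sB\leq\sW+\frac12\sG$. These three inequalities imply that $\sS\leq C\sH$ for large $n$. Hence
$$(1-\eta)\big(\sW+\tfrac12\sG\big)\leq\big(\tfrac12+o(1)\big)\sH,$$
and (\ref{norm}) finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{A} and \ref{B}}

\subsection{The infinitesimal inequality}

\begin{proposition}\label{main}
There is an absolute constant $c>0$ such that for all $n\geq2$, all smooth $K$ with $\gamma(K)<1-n^{-c}$, and all even $f\in C^\infty(\mathbb S^{n-1})$,
$$-R\,R''\geq\tfrac14\delta(K)\,(R')^2.$$
\end{proposition}
\begin{proof}
If $R'=0$, this follows from Proposition \ref{key}. Assume that $R'\neq0$. Let
$$\theta(s)=\big(\min(0.9,\max(s,0.1))\big)^{1-2\eta}.$$
For $\eta=0$ we have $\int_0^1s\,\theta\big/\int_0^1\theta=\frac{493}{750}>\frac{21}{32}$. Fix a small $\eta>0$ for which this ratio still exceeds $\frac{21}{32}$. Take $c$ and $n_0$ from Proposition \ref{grow}.

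Suppose first that
\begin{equation}\label{gr}
s\Theta'\geq(1-2\eta)\Theta\quad\text{on }[0.1,0.9].
\end{equation}
Since $\Theta$ is non-decreasing, $\Theta/\theta$ is then non-decreasing on all of $(0,1)$. Chebyshev's integral inequality for the measure $\theta\,ds$ gives $\int s\,\Theta\geq\frac{21}{32}\int\Theta$. By (\ref{t3}),
$$\int_0^1(8s-5)\Theta\,ds\geq\frac14\int_0^1\Theta\,ds\geq\frac18R\,\Psi'(R)\,\delta(K).$$
Proposition \ref{key} now gives the claim.

Let $n\geq n_0$. If (i) or (ii) of Proposition \ref{grow} holds, then so does (\ref{gr}). Otherwise $|z_0|\leq\frac16\sqrt{\log n}$, and $z(\epsilon)=\Phi^{-1}(\gamma(K_\epsilon))$ satisfies $-z''(0)>n^{-1/3}z'(0)^2$. Lemma \ref{clt} applies to the law of $\sqrt2(|G|-\sqrt{n-1})$, and
$$z(\epsilon)=T\big(\sqrt2\,(R(K_\epsilon)-\sqrt{n-1})\big).$$
Differentiating twice, and increasing $n_0$ if necessary, we get $-R''\geq n^{-1/3}(R')^2$ and $R\geq\frac12\sqrt n$. As $\delta(K)\leq1$, the claim follows.

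Finally, decrease $c$ so that, for each of the finitely many $n<n_0$, the condition $\gamma(K)<1-n^{-c}$ forces $R^2\leq(n+2)/10$. For these $n$ we have $\beta=R^2/(1-s)\leq n+2$ when $s\leq0.9$. Thus (\ref{gr}) holds by Lemma \ref{easy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
Let $K$ be smooth. We have $M(\epsilon)=\Psi(R(K_\epsilon))$. At the point $R$, we also have $\Psi''/\Psi'=(n-1)/R-R$ and $R\Psi'/\Psi=D(B_K)$. By Proposition \ref{main},
$$1-\frac{MM''}{(M')^2}=1+\frac{R^2-n+1-RR''/(R')^2}{D(B_K)}\geq1+\frac{R^2-n+1+\delta(K)/4}{D(B_K)}.$$
For $K=B_K$ and $f=1$ this is an equality, which gives the value of $p_s(B_K,\gamma)$. The right-hand side is continuous with respect to the distance $\gamma(K\triangle L)$, so the bound extends to non-smooth sets. Since $B_K=C_n(a)$, and $\delta(K)>0$ for $K\neq B_K$, the last assertion follows.
\end{proof}

\subsection{The global inequality and its equality cases}

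\begin{proof}[Proof of Theorem \ref{B}]
Let $K^\lambda=(1-\lambda)K+\lambda L$, let $R_*=\Psi^{-1}(1-n^{-c})$, and let $\rho(\lambda)=\min(R(K^\lambda),R_*)$.

Suppose that $K$ and $L$ are smooth. On $\{\rho<R_*\}$, Proposition \ref{main} gives
\begin{equation}\label{rho}
-\rho''\geq\frac{\delta(K^\lambda)}{4R_*}\,(\rho')^2.
\end{equation}
By the log-concavity of $\gamma$, the set $\{\rho=R_*\}$ is an interval, possibly empty. Hence $\rho$ is concave. In general, exhaust the interiors of $K$ and $L$ by increasing sequences of smooth sets. The corresponding functions converge pointwise to $\rho$, which is therefore concave. This proves the inequality.

Suppose that equality holds for some $\lambda\in(0,1)$. Then $\rho$ is affine and smaller than $R_*$. If $R(K)=R(L)$, then $K$ and $L$ give equality in (\ref{F}) with $F(a)=a^{1/n}$. By \cite{EM}, this happens only for $K=L$.

Suppose that $R(K)\neq R(L)$. The derivatives of the approximating concave functions converge to the non-zero constant $\rho'$. Integrate (\ref{rho}) over a compact subinterval of $(0,1)$ and pass to the limit. By Fatou's lemma, $\delta(K^\lambda)=0$ for almost every $\lambda$. So $(1-\lambda)h_K+\lambda h_L$ is constant on the sphere for two values of $\lambda$, and both sets are balls. The converse is clear.
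\end{proof}

\begin{proof}[Proof of Corollary \ref{conc}]
By approximation we may assume that $K$ and $L$ are smooth. By log-concavity, $R(K^\lambda)\geq\sqrt{n-1}$ for all $\lambda$, and $\Psi$ is concave on $[\sqrt{n-1},\infty)$. So the second derivative of $\gamma(K^\lambda)$ is non-positive where $\gamma(K^\lambda)\leq\frac12$, by Proposition \ref{main}. Elsewhere it is non-positive by Ehrhard's inequality. The threshold is optimal because $\Psi$ is strictly convex on $(0,\sqrt{n-1})$.
\end{proof}

\end{document}
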